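\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ATE}{\mathrm{ATE}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Covariate Selection without Linear Association:\\ Exact Statistical-Query Rates under Weak Overlap and Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Jia exclude instrumental variables without modelling the outcome, provided that every target covariate is ``linearly associated'' with it. They ask for oracle procedures under weaker conditions. We determine how far the condition can be weakened for $p$ independent Gaussian covariates, bounded outcomes and a logistic propensity score with coefficient $\alpha$, when $\|\alpha\|^2\gg\log n$ and $\log n\ll p\le n^{o(1)}$. Suppose that the unknown confounders carry at most a known fraction $\rho^2$ of the variance of the log odds. Exhaustive search then estimates the average treatment effect at the oracle rate $n^{-\min(1/2,\,1-\rho^2)+o(1)}$, with no association condition. For procedures making $e^{o(p)}$ statistical queries, and for estimators of degree $o(p/\log n)$ in the outcomes, the optimal rate is the polynomially slower $n^{-\gamma(\rho)+o(1)}$, and it is attained without selecting anything. We find $\gamma(\rho)$ explicitly by solving a free boundary problem. At $\rho^2=1/2$ the two exponents are $1/2$ and about $0.11$. The same number is a sharp threshold for the association condition. Associations of size $n^{-\kappa}$, of any fixed polynomial degree, give the oracle rate with polynomially many queries if $\kappa<\gamma(\rho)$. They leave the exponent $\gamma(\rho)$ unchanged if $\kappa>\gamma(\rho)$.
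\end{abstract}

\section{Introduction}
\noindent Under unconfoundedness, weighting by the inverse propensity score identifies the average treatment effect (ATE) from observational data (Rosenbaum and Rubin, 1983)\cite{RR}. Its precision depends on which covariates enter the score. Confounders have to be kept, whereas instrumental variables, which affect only the treatment, inflate the variance (Hahn, 2004)\cite{Hahn}. When there are many of them, the treated and control groups hardly overlap (D'Amour et al., 2021)\cite{DAmour}, and excluding them decides the rate of convergence.

Several methods aim at this. The outcome-adaptive lasso of Shortreed and Ertefaie (2017)\cite{SE} starts from a linear outcome model, and Tang et al. (2023)\cite{Tang} screen with a nonparametric dependence measure. The propensity score adapted covariate selection (PACS) of Zhou and Jia (2021)\cite{ZJ} runs an inverse-probability-weighted adaptive lasso. It is consistent in selection, for a fixed distribution, if each confounder and outcome predictor has a nonzero coefficient in the best linear approximation of the potential outcomes. Zhou and Jia call this linear association. They leave open whether it can be weakened, and what happens when the dimension grows. Methods with uniform guarantees, such as that of Belloni et al. (2014)\cite{BCH}, usually keep the instruments; Moosavi et al. (2023)\cite{MHL} review this dilemma. In sparse linear models, van de Geer (2019)\cite{vdG} shows that uniform variance reductions are sometimes possible, and Xie and Huang (2026)\cite{XH} give computational barriers for testing linear functionals.

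In this paper, we study both questions of Zhou and Jia for the covariate and treatment model of their simulations, with a growing number of treatment predictors and an arbitrary bounded outcome. The dimension is small, $\log n\ll p\le n^{o(1)}$. Overlap is weak, in that the variance of the log odds is much larger than $\log n$. The confounders account for at most a fraction $\rho^2$ of this variance. We obtain three results, each with matching upper and lower exponents.
\begin{itemize}
\item With unlimited computation, no association condition is needed. Exhaustive search has the exponent $\gamma_0=\min(1/2,1-\rho^2)$ of an oracle that knows the instruments.
\item For statistical-query procedures with $e^{o(p)}$ queries, and for low-degree polynomial estimators, selection does not improve the worst-case exponent at all. The best exponent is an explicit $\gamma(\rho)<\gamma_0$. It is attained by weights that depend on the estimated propensity score alone.
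\item For such query procedures, association acts in an all-or-nothing way. Above strength $n^{-\gamma(\rho)}$ a modified PACS attains $\gamma_0$, and linear association may be replaced by association of any fixed degree. Below that strength the exponent is still $\gamma(\rho)$.
\end{itemize}
The lower bounds are unconditional within these two models of computation. We do not prove them for all polynomial-time algorithms.

Our starting point is that instruments add noise to the log odds, so the regression of any outcome on the log odds is an entire function. Eckles et al. (2025)\cite{EIWW} use noise in a running variable in the same way for regression discontinuity designs, and our selection-free weights are of their kind. In \cite{Extra}, analyticity is assumed in order to extrapolate beyond overlap, and the exponents involve a harmonic measure. Here no smoothness is assumed, and the relevant complex domain is itself unknown. We use the modulus of continuity of Donoho (1994)\cite{Donoho}, which Polyanskiy and Wu (2019)\cite{PW} bound by complex analysis in other problems, and the pairwise aggregation of Juditsky and Nemirovski (2020)\cite{JN}. Hiding a direction behind nearly vanishing Hermite coefficients is the method of Diakonikolas et al. (2017)\cite{DKS}; see also Damian et al. (2024)\cite{Damian}. To our knowledge the exponent, the gap and the threshold are new.

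Section 2 describes the setting. Section 3 gives the procedures and the theorems, Section 4 examines the size of the exponent, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Variable Selection under Weak Overlap}
\subsection{The Causal Model}
\noindent We observe $n$ independent copies of $(\X,D,Y)$, where $D\in\{0,1\}$ and $Y=DY^T+(1-D)Y^C$. The target is $\ATE=\E[Y^T]-\E[Y^C]$. Fix $\rho\in(0,1)$ and known sequences $p=p_n$ and $\sigma_n$ such that
\begin{equation}\label{regime}
p/\log n\to\infty,\qquad p/n\to0,\qquad \sigma_n^2/\log n\to\infty .
\end{equation}
\begin{assumption}
$\X\sim\mathcal N(0,I_p)$, and the propensity score is $e(\X)=1/(1+\exp(-\alpha^\top\X))$ for an unknown $\alpha$ with $\|\alpha\|\ge\sigma_n$.
\end{assumption}
\begin{assumption}
$(Y^T,Y^C)\perp D\mid\X$, and $|Y^T|,|Y^C|\le1$.
\end{assumption}
\begin{assumption}
(Exclusion Restriction) There is an unknown set $\A$ with $\|\alpha_\A\|\le\rho\|\alpha\|$ such that $\mu^T=\E[Y^T\mid\X]$ and $\mu^C=\E[Y^C\mid\X]$ depend only on $\X_\A$.
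\end{assumption}
Let $\mathcal P_n$ be the class of these laws. The set $\A$ contains the confounders and outcome predictors, and its complement contains the instruments and spurious covariates. Neither sparsity nor smoothness is required.
\begin{remark}
The instruments in the simulations of \cite{ZJ} have coefficient $1$. With that choice, the requirement on $\|\alpha\|$ holds once they are much more numerous than $\log n$. Positivity holds, but $\E[1/e(\X)]=1+\exp(\|\alpha\|^2/2)$ exceeds every power of $n$. The weights used by PACS therefore have to be replaced.
\end{remark}
Let $H_\beta$, $\beta\in\{0,1,\dots\}^p$, be the orthonormal Hermite polynomials of $\X$. Fix an integer $q\ge1$ and a number $\kappa>0$.
\begin{condition}[Association of Degree $q$ and Strength $n^{-\kappa}$]
For each $j\in\A$ there are $t\in\{T,C\}$ and $\beta$ with $|\beta|\le q$ and $\beta_j\ge1$ such that $|\E[Y^tH_\beta(\X)]|\ge n^{-\kappa}$.
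\end{condition}
Let $\mathcal P_n(q,\kappa)\subset\mathcal P_n$ consist of the laws for which $\A$ can be chosen to satisfy Condition 1. For $q=1$ it reads $|\mathrm{Cov}(X_j,Y^t)|\ge n^{-\kappa}$, a quantitative form of linear association.

\subsection{Selection Procedures and Their Cost}
\noindent A \emph{query procedure} (Kearns, 1998; Feldman et al., 2017)\cite{Kearns,FGRVX} chooses square-integrable functions $f(\X,D,Y)$ one after another, possibly at random and in the light of earlier answers. For each it receives an arbitrary number within one standard error, $\sqrt{\Var(f)/n}$, of $\E f$. Its cost is the number of queries, and all other computation is free. This models methods whose guarantees rest only on the accuracy of sample averages, such as weighted moments or gradients of a loss.

An estimator has \emph{degree} $d$ if it is a polynomial of degree at most $d$ in $Y_1,\dots,Y_n$, whose coefficients are arbitrary functions of all the covariates and treatments. See Kunisky et al. (2019)\cite{KWB} for degree as a measure of computational cost.

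An estimator or query procedure has \emph{error at most $r$} on a class if, under each law in the class, it is within $r$ of the ATE with probability at least $2/3$. For a query procedure this must hold however the answers are chosen.

\section{Propensity Score Adapted Weighting and Selection}
\noindent We describe the procedures by their queries, and explain in Section 3.4 how to run them on a sample. Below, $Z$ is standard normal, $z=x+iy$ is complex, and $\|f\|=(\E f^2)^{1/2}$ for a function $f$.

\subsection{Step 1: Estimate the Direction of the Propensity Score}
\noindent Query $(2D-1)X_j$ for $j=1,\dots,p$ and normalize the vector of answers. This gives an estimate $\hat\nu$ of $\nu=\alpha/\|\alpha\|$. Put $\hat L=\hat\nu^\top\X$ and
\[
\Delta=(p/n)^{1/4},\qquad \rho_n=\rho+\Delta,\qquad b_n=\frac{\rho_n^2}{1-\rho_n^2},\qquad \tau=\frac{6\log n}{\sigma_n}+4\Delta\sqrt{\log n}.
\]
Then $\tau=o(\sqrt{\log n})$, and nearly all individuals with $\hat L>\tau$ are treated.

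\subsection{Step 2: Weight by a Function of the Score}
\noindent Let $\mathcal M_n$ be the set of entire functions $m$, real on the real line, with $|m(z)|\le(1+|z|)^q e^{b_ny^2/2}$. Take $q=0$ if Condition 1 is not assumed. Among functions vanishing outside $(\tau,\log n)$, let $w$ minimize
\begin{equation}\label{w}
\sup_{m\in\mathcal M_n}\big|\E[(w(Z)-1)m(Z)]\big|+n^{-1/2}\|w(Z)\|
\end{equation}
to within $1/n$. This convex problem does not involve the data. The \emph{score estimator} of the ATE is the answer to the single query
\[
Dw(\hat L)Y-(1-D)w(-\hat L)Y .
\]

\subsection{Step 3: Select the Covariates}
\noindent Call a set $S$ admissible if $\|\hat\nu_S\|\le\rho_n$. For admissible $S,S'$, let $\mathcal F_{S,S'}$ be the set of functions $f_1(\X_S)+f_2(\X_{S'})$ with $|f_1|,|f_2|\le1$. Among functions of $\X$ vanishing on $\{\hat L\le\tau\}$, let $w_{S,S'}=w_{S',S}$ minimize
\begin{equation}\label{wS}
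\sup_{f\in\mathcal F_{S,S'}}\big|\E[(w_{S,S'}-1)f]\big|+n^{-1/2}\|w_{S,S'}\|
\end{equation}
to within $1/n$. Write $\hat\theta^T_{S,S'}$ and $\hat\theta^C_{S,S'}$ for the answers to $Dw_{S,S'}(\X)Y$ and $(1-D)w_{S,S'}(-\X)Y$.
\begin{itemize}
\item The \emph{exhaustive estimator} is $\min_S\max_{S'}\hat\theta^T_{S,S'}-\min_S\max_{S'}\hat\theta^C_{S,S'}$, over admissible sets.
\item The \emph{screening estimator} follows the idea of PACS, with $w$ in place of the inverse propensity score. It queries $Dw(\hat L)YH_\beta(\X)$ and $(1-D)w(-\hat L)YH_\beta(\X)$ for $1\le|\beta|\le q$. Let $\hat\A$ be the union of the supports of those $\beta$ for which an answer exceeds $n^{-\kappa}/2$ in absolute value. The output is $\hat\theta^T_{\hat\A,\hat\A}-\hat\theta^C_{\hat\A,\hat\A}$, or $0$ if $\hat\A$ is not admissible.
\end{itemize}

\subsection{Oracle Properties and Their Limits}
\noindent Each procedure has at most three rounds of queries. Its \emph{sample version} uses a fresh third of the data in each round. Step 1 and the score estimator use sample means. The other queries are answered by medians of means with $\lceil8\log(nQ)\rceil$ blocks, where $Q$ is the number of queries in the round.

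We now define the exponent. Put $b=\rho^2/(1-\rho^2)$. Let $h>0$ be the unique number with $2b\sinh^2h>1$ and
\begin{equation}\label{dk}
\sum_{k\ge1}d_k=\frac12,\qquad d_k=\frac1{2b\sinh^2(kh)-1}.
\end{equation}
It exists because the sum decreases continuously from $\infty$ to $0$ on this range. Set
\[
\psi(t)=2\sum_{k\ge1}d_k(\cosh kt-1),\qquad v(t)=\frac b2\int_t^h\big(\psi(2h-r)-\psi(r)\big)\psi'(r)\,dr ,
\]
where the series converges for $|t|<2h$. Define
\begin{equation}\label{gamma}
\gamma=\gamma(\rho)=\min_{0\le t\le h}\frac{2v(t)+\psi(t)^2}{4v(0)},\qquad \gamma_0=\min\Big(\frac12,\,1-\rho^2\Big).
\end{equation}
Proposition 1 below shows that $0<\gamma<\gamma_0$ for every $\rho$.

\begin{theorem}
Suppose that \eqref{regime} holds.
\begin{itemize}
\item[1.] The score estimator makes $p+1$ queries and has error at most $n^{-\gamma+o(1)}$ on $\mathcal P_n$. Its sample version has degree one, and its root mean squared error is at most $n^{-\gamma+o(1)}$ uniformly on $\mathcal P_n$.
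\item[2.] For each $\epsilon>0$ there is $c=c(\rho,\epsilon)>0$ such that the following holds for large $n$, even if $\alpha$ is known. No procedure with at most $e^{cp}$ queries has error at most $n^{-\gamma-\epsilon}$ on $\mathcal P_n$. Every estimator of degree at most $cp/\log n$ has root mean squared error larger than $n^{-\gamma-\epsilon}$ somewhere on $\mathcal P_n$.
\end{itemize}
\end{theorem}

\begin{theorem}
Suppose that \eqref{regime} holds and $p=n^{o(1)}$.
\begin{itemize}
\item[1.] The exhaustive estimator makes at most $p+2\cdot4^p$ queries. It and its sample version have error at most $n^{-\gamma_0+o(1)}$ on $\mathcal P_n$.
\item[2.] For all $\epsilon,\kappa>0$ and large $n$, no estimator or query procedure has error at most $n^{-\gamma_0-\epsilon}$ on $\mathcal P_n(1,\kappa)$, even if it is told $\alpha$ and $\A$.
\end{itemize}
\end{theorem}

\begin{theorem}
Suppose that \eqref{regime} holds and $p=n^{o(1)}$. Fix $q\ge1$ and $\kappa>0$.
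\begin{itemize}
\item[1.] If $\kappa<\gamma$, the screening estimator makes $O(p^q)$ queries. On $\mathcal P_n(q,\kappa)$, it and its sample version find $\hat\A=\A$ with probability tending to one uniformly, and have error at most $n^{-\gamma_0+o(1)}$.
\item[2.] If $\kappa>\gamma$, part 2 of Theorem 1 holds with $\mathcal P_n(q,\kappa)$ in place of $\mathcal P_n$.
\end{itemize}
\end{theorem}
(Proofs in Appendix)

\begin{remark}
The laws in the lower bounds satisfy the independence, exclusion and ignorability assumptions of \cite{ZJ} and both of its linear association conditions. This does not conflict with the theorem there, in which the law is fixed as $n$ grows. The requirement $p/\log n\to\infty$ is natural, since exhaustive search makes only polynomially many queries when $p=O(\log n)$.
\end{remark}

\section{Size of the Exponent}
\begin{proposition}
For every $\rho\in(0,1)$ we have $0<\gamma(\rho)\le(1-\rho^2)/2$. Moreover,
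\[
\frac12-\gamma(\rho)\sim\frac{\log3}{\log(1/\rho^2)}\quad(\rho\to0),\qquad \gamma(\rho)\sim\frac2{\pi^2}(1-\rho^2)\quad(\rho\to1).
\]
\end{proposition}
(Proof in Appendix)

\medskip
When the confounders dominate the treatment, the restricted procedures thus keep only a fraction $2/\pi^2\approx0.20$ of the oracle exponent. When the instruments dominate, the loss disappears only logarithmically in $\rho$. At $\rho^2=1/2$, numerical evaluation of \eqref{gamma} gives $h\approx1.05$ and $\gamma\approx0.11$, while $\gamma_0=1/2$. These rounded values are not used in the proofs.

\section{Discussion}
\noindent In the model studied here, the role of linear association is computational. Without it the data still support the oracle rate, but a query procedure needs exponentially many queries to obtain any polynomial improvement on the score estimator. The form of the association can be relaxed to any fixed degree. Its strength cannot be relaxed beyond $n^{-\gamma}$.

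Several restrictions remain. First, the upper bounds use the Gaussian law of the covariates and a valid value of $\rho$, and the screening threshold uses $\kappa$. Second, the rates are determined only up to factors $n^{o(1)}$, and the case $\kappa=\gamma$ is not settled. Third, we count queries and do not analyse the numerical cost of solving \eqref{w} and \eqref{wS}. Finally, Theorem 1 allows every $p=o(n)$ with $p\gg\log n$, but we have not found the unrestricted minimax exponent when $p$ is a power of $n$.

\section{Appendix}
\noindent Throughout, $\ell=\frac12\log n$, so that $e^{-\ell}=n^{-1/2}$. The letter $C$ denotes constants that do not depend on $n$.

\subsection{The Exponent}
\begin{proof}[Proof of Proposition 1]
Put $B(t)=\frac b2(\psi(2h-t)-\psi(t))$, so that $v(t)=\int_t^hB\psi'$. The function $\psi$ is increasing and convex on $[0,2h)$. As $t\downarrow0$, $\psi'(t)=O(t)$ and $\psi(2h-t)=O(1/t)$. Hence $0<v(0)<\infty$ and $\gamma>0$.

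Convexity gives $-B'\ge b\psi'$ on $(0,h)$, so $v\le B^2/(2b)$. Therefore $(\sqrt{2v})'\le-\sqrt b\,\psi'$, and $\sqrt{2v}+\sqrt b\,\psi\le\sqrt{2v(0)}$. By continuity there is a point where $\psi=\sqrt{2bv}$. At that point $2v+\psi^2=2v(1+b)\le2v(0)/(1+b)$. This gives $\gamma\le(1-\rho^2)/2$.

For the limits, note that $d_1\le1/2$ implies $2b\sinh^2h\ge3$ and $d_k\le3/(4b\sinh^2kh)$.

Let $b\to0$. Then $h\to\infty$ and $d_k\le Ce^{-2(k-1)h}$. So $d_1\to1/2$, $be^{2h}\to6$ and $h\sim\log(1/\rho)$. Also $be^{2kh}d_k\to2$ boundedly for $k\ge2$. For fixed $t>0$ it follows that
\[
\psi(t)\to\cosh t-1,\qquad \psi'(t)\to\sinh t,\qquad B(t)\to\tfrac12e^{-t}+(e^t-1)^{-1}.
\]
The product $B\psi'$ is uniformly bounded on $(0,h)$ and tends to $3/4$ when $t$ and $h-t$ both tend to infinity. Thus $v(0)\sim3h/4$. Now $(1-2\gamma)v(0)=\max_t\int_0^t(B-\psi)\psi'$. The function $B-\psi$ is decreasing, and its zero tends to $\log3$. Substituting $r=e^t$, the maximum tends to $\int_1^3(3-r)(1+r)/(4r)\,dr=\frac34\log3$. This proves the first limit.

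Let $b\to\infty$. The bounds on $d_k$ and \eqref{dk} show that $2bh^2$ is bounded, with limit points $\lambda\ge3$. Each solves $\sum_{k\ge1}(\lambda k^2-1)^{-1}=1/2$, so $\lambda=4$. Since $2bd_k=(1+O(k^{-2}))/\sinh^2kh$, Riemann sums give
\[
bh\,\psi(hs)\to\Psi(s)=\int_0^\infty\frac{\cosh sr-1}{\sinh^2r}\,dr=1-\frac{\pi s}2\cot\frac{\pi s}2,\qquad 0\le s<2,
\]
and the derivatives converge too. The left side is at most $C/(2-s)$, and its derivative is at most $Cs$ on $[0,1]$. By dominated convergence, $v(hs)\to\frac\pi4\int_s^1\cot(\pi r/2)\Psi'(r)\,dr$. This limit is positive for $s<1$ and equals $\pi^2/16$ at $s=0$. As $\psi(h)^2\sim1/(2b)\to0$, the minimizer in \eqref{gamma} has $t/h\to1$, and $\min(2v+\psi^2)\sim1/(2b)$. Hence $\gamma\sim2/(\pi^2b)$.
\end{proof}

The next lemma solves the free boundary problem behind \eqref{gamma}. Its first constraint expresses the smoothing by the instruments. Its second says that a function cannot be detected in the treated group.

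\begin{lemma}\label{free}
There is a continuous subharmonic function $u_*$ on $\mathbb C$, with $u_*(\bar z)=u_*(z)$, such that:
\begin{itemize}
\item[(a)] $u_*(z)\le by^2/2$ on $\mathbb C$, and $u_*(x)\le x^2/4-1$ for $x\ge0$;
\item[(b)] every subharmonic function satisfying the first inequality everywhere, and the second for almost every $x>0$, is at most $u_*$;
\item[(c)] $\max_{x\in\mathbb R}(u_*(x)-x^2/2)=-2\gamma$, and the maximum is attained at some $x_0<0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{A conformal map.} Extend the formula for $d_k$ to $k\in\mathbb Z$, so that $d_0=-1$. For $\zeta=t+i\theta$ with $|t|<2h$, put
\[
\Phi(\zeta)=-\psi(\zeta)=-\sum_{k\in\mathbb Z}d_ke^{k\zeta}.
\]
The two expressions agree by \eqref{dk}. For $k\ge1$ we have $d_k=\sum_{j\ge1}(2b\sinh^2kh)^{-j}$ and $\sinh^{-2}kh=4\sum_{j\ge1}je^{-2jkh}$. So $d_k\cosh kt$ is a nonnegative combination of sequences $r^k$ with $0<r<1$. For $0<\theta<\pi$,
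\[
\sum_{k\ge1}kr^k\sin k\theta=\frac{r(1-r^2)\sin\theta}{(1-2r\cos\theta+r^2)^2}>0 .
\]
Consequently
\begin{equation}\label{mono}
\Im\Phi'(\zeta)=-2\sum_{k\ge1}kd_k\cosh kt\,\sin k\theta<0\qquad(|t|<2h,\ 0<\theta<\pi).
\end{equation}
Integrating $\Phi'$ along segments shows that $\Phi$ is injective on this rectangle. By \eqref{mono}, $\Re\Phi$ increases in $\theta$, and $\Im\Phi$ decreases in $t$ from the value $0$ at $t=0$. On $\theta=\pi$ the function $\Phi$ is real, and it increases in $t>0$ by Hopf's lemma for $\Im\Phi$.

Put $a_1=\Phi(i\pi)$ and $a_2=\Phi(h+i\pi)$. The sides $\theta=0$, $t=0$ and $\theta=\pi$ of $(0,h)\times(0,\pi)$ are mapped to $[-\psi(h),0]$, $[0,a_1]$ and $[a_1,a_2]$. The side $t=h$ is mapped to a graph $\Gamma$ below the real axis. The interior is mapped onto the region $\Omega_-$ between $\Gamma$ and the axis. Let $\Omega$ be the region bounded by $\Gamma$ and its mirror image. By reflection, $\Phi$ maps the annulus $\{0<t<h\}/2\pi i\mathbb Z$ conformally onto $\Omega\setminus[0,a_1]$.

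\emph{The function.} Put $S(\zeta)=\Phi(2h-\zeta)$. Then $S=\overline\Phi$ on $t=h$, so $S$ represents the Schwarz function of $\Gamma$. We have $d_k=(2/b)e^{-2kh}+O(e^{-4kh})$ as $k\to\infty$. Hence $S(\zeta)+(2/b)/(e^\zeta-1)$ is analytic across $t=0$. Moreover,
\[
\Re S(t+i\theta)=-\sum_{k\in\mathbb Z}d_k\cosh(k(2h-t))\cos k\theta .
\]
Separate $e^{-|k|t}/b$ from the $k$th coefficient. These terms form a Poisson kernel, which tends to $0$ as $t\downarrow0$ for $0<\theta\le\pi$. The remaining series converges uniformly. Since $bd_k\cosh2kh=1+(b+1)d_k$, we obtain
\begin{equation}\label{slit}
\Re S(i\theta)=(1+1/b)\,\Phi(i\theta),\qquad0<\theta\le\pi .
\end{equation}
Define a harmonic function $u$ on $\Omega_-$, up to a constant, by
\[
u_x-iu_y=\tfrac b2\big(S(\zeta)-z\big),\qquad z=\Phi(\zeta).
\]
Since $\Phi'(0)=0$, the product $S\Phi'$ is analytic at $0$, so $u$ is continuous on $\overline{\Omega_-}$. On $\Gamma$ its gradient is that of $by^2/2$. Choose the constant so that $u=by^2/2$ on $\Gamma$. Extend $u$ evenly in $y$ to $\Omega$, and put $u=by^2/2$ outside $\Omega$. Integrating along $\theta=0$, and then using \eqref{slit}, gives
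\begin{equation}\label{axis}
u(-\psi(t))=-v(t)\quad(0\le t\le h),\qquad u(x)=x^2/4-v(0)\quad(0\le x\le a_1).
\end{equation}

\emph{The inequalities.} In $\Omega_-$, \eqref{mono} gives $\Im S=-\Im\Phi(2h-t+i\theta)\ge-y$. Hence
\begin{equation}\label{uy}
u_y\le by\le0\quad\text{in }\Omega_-.
\end{equation}
Integrating upward from $\Gamma$ shows that $u\le by^2/2$. On the real part of $\Omega\setminus[0,a_1]$ we have $u_y=0$, so $u$ is harmonic in $\Omega\setminus[0,a_1]$. It is $C^1$ across $\partial\Omega$, and by \eqref{uy} the jump of $u_y$ across $(0,a_1)$ is nonnegative. Isolated points are removable for continuous subharmonic functions. Thus $u$ is subharmonic on $\mathbb C$.

On $(a_1,a_2)$, \eqref{uy} gives $u_{xx}=-u_{yy}\le0$. Also $u_x(a_1)=a_1/2$, and $u$ is constant on $[a_2,\infty)$. With \eqref{axis}, this yields $u(x)\le x^2/4-v(0)$ for all $x\ge0$.

Now set $u_*(z)=u(\sqrt{v(0)}\,z)/v(0)$, which satisfies (a). By \eqref{axis}, and because $u=0$ to the left of $-\psi(h)$, the maximum of $u_*(x)-x^2/2$ over $x\le0$ is $-2\gamma$. For $x\ge0$ this function is at most $-1<-2\gamma$. This proves (c).

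For (b), rescale a competitor in the same way and call it $\tilde u$. Then $\tilde u\le u$ outside $\Omega$. On the annulus, $(\tilde u-u)\circ\Phi$ is subharmonic and bounded above. By upper semicontinuity and \eqref{axis}, its upper limit is nonpositive at almost every boundary point. So $\tilde u\le u$ off $[0,a_1]$. The mean value inequality over small discs extends this to $[0,a_1]$.
\end{proof}

\subsection{Entire Functions That Are Small on a Half-Line}
\begin{lemma}\label{upper}
Uniformly over $m\in\mathcal M_n$ with $\E[m(Z)^2\mathbf 1\{\tau<Z<\log n\}]\le1/n$, we have $|\E m(Z)|\le n^{-\gamma+o(1)}$.
\end{lemma}
\begin{proof}
We use the following facts (H\"ormander, 1994, Sections 3.2 and 3.4)\cite{Hor}. A sequence of subharmonic functions $u_n$ that is locally uniformly bounded above has a subsequence that tends either to $-\infty$ locally uniformly, or in $L^1_{\rm loc}$ to a subharmonic $u$. In the second case, $\limsup u_n=u$ outside a polar set, which has zero length. Also $\limsup\sup_K(u_n-f)\le\sup_K(u-f)$ for compact $K$ and continuous $f$.

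Take any sequence $m_n$ as in the statement, and put $u_n(z)=\ell^{-1}\log|m_n(\sqrt\ell z)|$. Then $u_n\le by^2/2+o(1)$ locally uniformly. Any limit $u$ therefore satisfies $u\le by^2/2$. The hypothesis on $m_n$ reads
\[
\int_{\tau/\sqrt\ell}^{2\sqrt\ell}\exp\{2\ell(u_n(x)+1-x^2/4)\}\,dx\le\sqrt{2\pi/\ell}.
\]
For each $\delta>0$, the part of this interval on which $u_n>x^2/4-1+\delta$ has length at most $Ce^{-2\delta\ell}$. The Borel--Cantelli lemma along a sparse subsequence gives $u(x)\le x^2/4-1$ for almost every $x>0$. By Lemma \ref{free}, $u\le u_*$. As this applies to every subsequence,
\[
\limsup_n\sup_{|x|\le2}\big(u_n(x)-x^2/2\big)\le-2\gamma .
\]
So $\{|Z|\le2\sqrt\ell\}$ contributes at most $n^{-\gamma+o(1)}$ to $\E|m_n(Z)|$. Its complement contributes at most $n^{-1+o(1)}$.
\end{proof}

\begin{lemma}\label{lower}
Let $0<\epsilon<1/2-\gamma$ and $b'_n\to b$. There is $\delta=\delta(\rho,\epsilon)\in(0,1/2)$ with the following property. For large $n$ there is a smooth $g:\mathbb R\to[-1/2,1/2]$ such that the entire function $m(x)=\E g(x+Z/\sqrt{b'_n})$ satisfies
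\begin{gather}
\E m(Z)\ge n^{-\gamma-\epsilon},\qquad -\E[Zm(Z)]\ge n^{-\gamma-\epsilon},\label{big}\\
|m(x+\zeta)|\le n^{-1/2-\delta}e^{x^2/4}\quad\text{for }-\delta\sqrt\ell\le x\le3\sqrt\ell,\ \ \zeta\in\mathbb C,\ |\zeta|\le\delta\sqrt\ell.\label{small}
\end{gather}
\end{lemma}
\begin{proof}
We use the one-point case of the Ohsawa--Takegoshi extension theorem (Ohsawa, 1988)\cite{Ohsawa}. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(x_0)$ is finite, there is an entire $F$ with
\[
|F(x_0)|^2=e^{\varphi(x_0)},\qquad\int_{\mathbb C}|F|^2e^{-\varphi}(1+|z-x_0|^2)^{-2}\,dx\,dy\le C,
\]
where $C$ is absolute. Fix a small $\eta>0$, put $u_\eta(z)=u_*((1-\eta)z)$, and take $\varphi=\ell u_\eta$. The mean value inequality on discs of radius $1/\ell$ gives
\[
|F(z)|^2\le C\ell^2(1+|z|)^4\exp\Big(\ell\sup_{|z'-z|\le1/\ell}u_\eta(z')\Big).
\]
Let $M(z)=n^{-\eta}e^{-z^2}F(z)\overline{F(\bar z)}$ and $m(z)=M(z/\sqrt\ell)$. Both are nonnegative on the real line. Uniformly on compact sets,
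\begin{equation}\label{M}
|M|\le\exp\{\ell(u_\eta-2\eta+o(1))\},\qquad\text{and}\qquad M(x_0)=\exp\{\ell(u_\eta(x_0)-2\eta+o(1))\}.
\end{equation}
Since $u_\eta\le(1-\eta)^2by^2/2$, we also have $|m(z)|\le n^{-\eta/2}e^{(1-\eta)by^2/2}$ on $\mathbb C$ for large $n$. Hence $g(x)=\E m(x+iZ/\sqrt{b'_n})$ is well defined, smooth and real, with $|g|\le1/2$ for large $n$. The mean value property of $m$ gives $\E g(x+Z/\sqrt{b'_n})=m(x)$.

By Lemma \ref{free}(a) and continuity, there is $\delta\le\eta/2$ such that $u_\eta(x+\zeta)\le x^2/4-1+\eta/2$ for $-\delta\le x\le3$ and $|\zeta|\le\delta$. Together with \eqref{M}, this gives \eqref{small}.

By \eqref{M} and Cauchy's estimate, $|M'|\le e^{o(\ell)}M(x_0)$ within distance $1/\ell$ of $x_0$. So $M\ge M(x_0)/2$ on an interval of length $e^{-o(\ell)}$ around $x_0<0$. The corresponding values of $Z$ contribute at least
\[
\exp\{\ell(u_\eta(x_0)-x_0^2/2-2\eta-o(1))\}
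\]
to both $\E m(Z)$ and $\E[-Zm(Z)\mathbf 1\{Z<0\}]$. For small $\eta$ this exceeds $n^{-\gamma-\epsilon/2}$, by Lemma \ref{free}(c). Finally, \eqref{small} and the bound $m\le1/2$ on $\mathbb R$ give $\E[Zm(Z)\mathbf 1\{Z>0\}]=O(n^{-1/2})$. This proves \eqref{big}.
\end{proof}

\subsection{The Weights}
\noindent In this subsection $\hat\nu$ is any fixed unit vector.
\begin{lemma}\label{cond}
Let $S$ be admissible, let $\mu$ be a function of $\X_S$ with $|\mu|\le1$, and let $|\beta|\le q$. Then $x\mapsto\E[\mu H_\beta\mid\hat L=x]$ belongs to $C\mathcal M_n$, where $C$ depends only on $q$ and $\rho$.
\end{lemma}
\begin{proof}
Put $r=\|\hat\nu_S\|$ and write $\hat L=rU+\sqrt{1-r^2}\,V$. Here $U$ and $V$ are standard normal linear forms in $\X_S$ and $\X_{S^c}$; if $r=0$, take for $U$ an auxiliary independent normal variable. Expand $H_\beta$ in powers of $U$ and $V$, and average over the orthogonal directions. Since $\mu$ does not depend on $V$, eliminating $V$ gives
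\[
\E[\mu H_\beta\mid U,\hat L]=\sum_{j+k\le q}\hat L^jU^ka_{jk}(U),\qquad|a_{jk}|\le C .
\]
Given $\hat L=x$, the law of $U$ is $\mathcal N(rx,1-r^2)$. Its density is entire in $x$. Replacing $x$ by $x+iy$ multiplies its modulus by $\exp\{r^2y^2/(2(1-r^2))\}\le e^{b_ny^2/2}$. The claim follows by integration.
\end{proof}

\begin{lemma}\label{weights}
The value of \eqref{w} at $w$ is at most $n^{-\gamma+o(1)}$. The value of \eqref{wS} at $w_{S,S'}$ is at most $n^{-\gamma_0+o(1)}$, uniformly in $\hat\nu$ and in admissible $S,S'$.
\end{lemma}
\begin{proof}
Let $\mathcal F\subset L^2$ be convex, symmetric and weakly compact, and let $E$ be an event. The minimax theorem gives
\[
\inf_{w=w\mathbf 1_E}\ \sup_{f\in\mathcal F}\big\{\E[(1-w)f]+n^{-1/2}\|w\|\big\}=\sup\big\{\E f:f\in\mathcal F,\ \|f\mathbf 1_E\|\le n^{-1/2}\big\}.
\]
This applies to $\mathcal M_n$, which is compact by Montel's theorem, so the first claim follows from Lemma \ref{upper}. It also applies to $\mathcal F_{S,S'}$. It remains to bound $\E f$ for $f=f_1+f_2\in\mathcal F_{S,S'}$ with $\E[f^2\mathbf 1\{\hat L>\tau\}]\le1/n$.

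Fix $\delta\in(0,1)$. Put $\lambda=4/\delta^2$ and $K=\exp\{-\lambda(\hat L-2\delta\sqrt\ell)^2/2\}$. For large $n$, $K\le\mathbf 1\{\hat L>\tau\}+1/n$, so $\E[Kf^2]\le5/n$. Let $\mathrm Q$ be the law of $\X$ tilted by $K$. It is Gaussian with precision matrix $I_p+\lambda\hat\nu\hat\nu^\top$. Given $\X_{S\cap S'}$, the covariance of the other coordinates has eigenvalues in $[1/(1+\lambda),1]$. The conditional canonical correlations of $\X_{S\setminus S'}$ and $\X_{S'\setminus S}$ are therefore at most some $r_\lambda<1$.

For jointly Gaussian vectors, the largest canonical correlation bounds the correlation of arbitrary square-integrable functions (Janson, 1997, Chapter 10)\cite{Janson}. Thus
\[
\Var_{\mathrm Q}(f\mid\X_{S\cap S'})\ge(1-r_\lambda^2)\Var_{\mathrm Q}(f_1\mid\X_{S\cap S'}).
\]
Put $g_1=f_1-\E_{\mathrm Q}[f_1\mid\X_{S\cap S'}]$ and $g_2=f-g_1$. These are functions of $\X_S$ and $\X_{S'}$ respectively. They are bounded by $2$ and satisfy $\E[Kg_j^2]\le C_\delta/n$.

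Take $r$ and $U$ as in Lemma \ref{cond}, and let $u_0=\sqrt{2\gamma_0\log n}$. On $\{|U|\le u_0\}$, a Gaussian integral gives, for large $n$,
\[
\E[K\mid\X_S]\ge(1+\lambda)^{-1/2}\exp\Big\{-\frac{(rU-2\delta\sqrt\ell)^2}{2(1-r^2)}\Big\}\ge n^{-C\delta}e^{-bU^2/2},
\]
with $C$ depending only on $\rho$. By the Cauchy--Schwarz inequality,
\[
|\E g_1|\le2\Prob(|U|>u_0)+\Big(C_\delta n^{C\delta-1}\int_{-u_0}^{u_0}e^{(b-1)u^2/2}\,du\Big)^{1/2}\le n^{-\gamma_0+C\delta+o(1)} .
\]
The last step uses $\gamma_0=1/2$ if $b\le1$, and $(b-1)\gamma_0=1-2\gamma_0$ if $b>1$. The same bound holds for $g_2$, and $\delta$ is arbitrary.
\end{proof}

\subsection{A Family of Nearly Orthogonal Laws}
\noindent Let $\alpha=\sigma_n\nu$ with $\nu=p^{-1/2}(1,\dots,1)^\top$, and put $L=\nu^\top\X$ and $s=\lfloor\rho^2p\rfloor$. For a set $\A$ of size $s$, write
\[
\frac{\sqrt p}{s}\sum_{j\in\A}X_j=L+W_\A .
\]
The variables $W_\A$ are jointly Gaussian and independent of $L$. Their covariances are
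\[
\xi(\A,\A')=\mathrm{Cov}(W_\A,W_{\A'})=p\,|\A\cap\A'|/s^2-1 .
\]
In particular $\Var(W_\A)=1/b'_n$, where $b'_n=s/(p-s)\to b$. Take $g$, $m$ and $\delta$ from Lemma \ref{lower}.

Under $P_\A$, let the potential outcomes be signs, independent of each other and of $D$ given $\X$, with
\[
\mu^T=g(L+W_\A),\qquad\mu^C=-g(-L-W_\A).
\]
Under $P_0$, let them be fair signs independent of $(\X,D)$; its target set is empty. All these laws are in $\mathcal P_n$. The ATE is $0$ under $P_0$. Under $P_\A$, by \eqref{big} and symmetry among the coordinates in $\A$,
\begin{equation}\label{sep}
\ATE=2\E m(Z)\ge2n^{-\gamma-\epsilon},\qquad|\mathrm{Cov}(X_j,Y^t)|=\frac{\sqrt p}s\,|\E[Zm(Z)]|\ge p^{-1/2}n^{-\gamma-\epsilon}
\end{equation}
for $j\in\A$ and $t\in\{T,C\}$. The likelihood ratio of one observation with respect to $P_0$ is $1+R_\A$, where $R_\A=Y(D\mu^T+(1-D)\mu^C)$ and $|R_\A|\le1/2$. Inner products below are in $L^2(P_0)$.

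\begin{lemma}\label{orth}
There is $c_1=c_1(\rho,\epsilon)>0$ such that, for large $n$, for each $\A$ and a uniformly random $\A'$ of size $s$,
\[
\Prob\big(|\langle R_\A,R_{\A'}\rangle|>n^{-1-\delta}\big)\le2e^{-c_1p}.
\]
\end{lemma}
\begin{proof}
Write $\xi=\xi(\A,\A')$. The two arms contribute equally, by the symmetry $\X\mapsto-\X$. Mehler's expansion, conditionally on $L$, gives
\[
\langle R_\A,R_{\A'}\rangle=2\E\big[e(\X)J(L,\xi)\big],\qquad J(x,\xi)=\sum_{j\ge0}\frac{\xi^j}{j!}\,m^{(j)}(x)^2 .
\]
Here $|J(x,\xi)|\le J(x,1/b'_n)=\E g(x+W_\A)^2\le1$.

Suppose that $|\xi|\le\xi_0=\min(\delta^2/8,1/(3b))$. Since $b'_n\le b$, the terms with $j>4\ell$ have absolute sum at most $(\xi_0b)^{4\ell}\le n^{-2}$. Let $j\le4\ell$ and $-\delta\sqrt\ell\le x\le3\sqrt\ell$. By \eqref{small} and Cauchy's estimate, the $j$th term is at most
\[
\frac{\xi_0^j\,j!}{(\delta^2\ell)^j}\,n^{-1-2\delta}e^{x^2/2}\le2^{-j}n^{-1-2\delta}e^{x^2/2}
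\]
in absolute value. Next, $\Prob(L>3\sqrt\ell)\le n^{-2}$. On $\{L<-\delta\sqrt\ell\}$ we have $e(\X)\le\exp(-\sigma_n\delta\sqrt\ell)\le n^{-2}$, by \eqref{regime}. Hence
\[
|\langle R_\A,R_{\A'}\rangle|\le C\sqrt\ell\,n^{-1-2\delta}+Cn^{-2}\le n^{-1-\delta}.
\]
Finally, $|\A\cap\A'|$ is hypergeometric with mean $s^2/p$. Hoeffding's inequality gives $\Prob(|\xi|>\xi_0)\le2\exp(-2\xi_0^2s^3/p^2)\le2e^{-c_1p}$.
\end{proof}

\subsection{Proofs of the Theorems}
\begin{proof}[Proof of Theorem 1]
\emph{Part 1.} We have $\E[(2D-1)\X]=\E[Z\tanh(\|\alpha\|Z/2)]\,\nu$, and the scalar factor exceeds $1/2$ for large $n$. So the query version satisfies $\|\hat\nu-\nu\|\le4\sqrt{p/n}\le\Delta$. The vector $(2D-1)\X$ is sub-Gaussian with an absolute constant, and $n\Delta^2/p\to\infty$. So the sample version satisfies $\|\hat\nu-\nu\|\le\Delta$ except with probability $e^{-\sqrt{np}/C}$.

Fix such a $\hat\nu$. Then $\A$ is admissible. The event $\hat L-\nu^\top\X>4\Delta\sqrt{\log n}$ has probability at most $n^{-8}$. Outside it, $\hat L>\tau$ implies $1-e(\X)\le n^{-6}$. Hence $\Prob(D=0,\hat L>\tau)\le2n^{-6}$. For any $f(\X)$ vanishing on $\{\hat L\le\tau\}$, it follows that
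\begin{equation}\label{leak}
|\E[DfY]-\E[f\mu^T]|\le2n^{-3}\|f\|,\qquad\E[(DfY)^2]\le\|f\|^2 .
\end{equation}
The control arm is symmetric. Apply \eqref{leak} to $f=w(\hat L)$, together with Lemma \ref{cond} for $\beta=0$ and Lemma \ref{weights}. The bias and the standard error of the final query are then both at most $n^{-\gamma+o(1)}$. On the exceptional event of Step 1, the conditional second moment of the sample version is at most $C\|w\|^2\le Cn$. That event therefore contributes negligibly to the mean squared error.

\emph{Part 2.} We may assume $\epsilon<1/2-\gamma$. Use the family of Section 6.4 with $\epsilon/2$ in place of $\epsilon$, and put $c=c_1/2$. The common ATE of the laws $P_\A$ is some $\theta_1\ge2n^{-\gamma-\epsilon/2}$.

Consider a query $f$, normalized so that $\Var_{P_0}f=1$. Then $\Var_{P_\A}f\ge1/2$. The answer $\E_{P_0}f$ is thus allowed under $P_\A$ unless $|\langle f,R_\A\rangle|>(2n)^{-1/2}$. Suppose that a fraction $\pi_f>0$ of the sets $\A$ have this property. Let $\bar R$ be the average of $\operatorname{sign}\langle f,R_\A\rangle\,R_\A$ over them. Since $\bar R$ has mean zero, the Cauchy--Schwarz inequality and Lemma \ref{orth} give
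\[
\frac1{2n}\le\|\bar R\|^2\le n^{-1-\delta}+\frac{2e^{-c_1p}}{\pi_f}.
\]
So $\pi_f\le8ne^{-c_1p}$ for large $n$.

Answer every query by $\E_{P_0}f$ whenever this is allowed. Fix the random seed of a procedure with at most $e^{cp}$ queries. Its output under $P_\A$ equals its output under $P_0$, except for a fraction $8ne^{-c_1p/2}=o(1)$ of the sets $\A$. One output cannot be within $n^{-\gamma-\epsilon}$ of both $0$ and $\theta_1$. The success probability under $P_0$ and the average success probability under $P_\A$ therefore sum to at most $1+o(1)<4/3$.

Now let $\hat\theta$ have degree $d\le cp/\log n$ and root mean squared error at most $r$ under all these laws. Under $P_0$ the $Y_i$ are fair signs independent of the covariates and treatments. So $\hat\theta$ is orthogonal to any product of $R_\A$ over more than $d$ observations. Expanding the likelihood ratio and applying the Cauchy--Schwarz inequality gives
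\[
\big|\E_\A\E_{P_\A}\hat\theta\big|^2\le r^2\sum_{j\le d}\binom nj\E_{\A,\A'}\langle R_\A,R_{\A'}\rangle^j\le r^2\Big(1+\sum_{1\le j\le d}\big(n^{-\delta j}+2n^je^{-c_1p}\big)\Big),
\]
where $\A,\A'$ are independent and uniform. The right side is $(1+o(1))r^2$. Hence $\theta_1\le(2+o(1))r$, and $r>n^{-\gamma-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Part 1.} By Lemma \ref{weights} and \eqref{leak}, there is $r_n=n^{-\gamma_0+o(1)}$ such that $|\hat\theta^T_{\A,S}-\E Y^T|\le r_n$ for all admissible $S$. For every $S$, it follows that $\max_{S'}\hat\theta^T_{S,S'}\ge\hat\theta^T_{S,\A}\ge\E Y^T-r_n$. For $S=\A$ the maximum is at most $\E Y^T+r_n$. So the min-max is within $r_n$ of $\E Y^T$. The control arm is the same.

With probability at least $1-1/n$, the medians of means answer all $Q$ queries of a round to within $C\sqrt{\log(nQ)}$ standard errors (Lugosi and Mendelson, 2019)\cite{LM}. Since $\log Q=O(p)=n^{o(1)}$, the exponent is unchanged for the sample version.

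\emph{Part 2.} Take $\alpha$, $L$ and $s$ as in Section 6.4. Fix $\A$ of size $s$, and put $U=s^{-1/2}\sum_{j\in\A}X_j$ and $r=\sqrt{s/p}$. Let the potential outcomes be signs. Compare the law with $\mu^T=\mu^C=\frac14\operatorname{sign}U$ to the law in which $\mu^T$ is decreased by
\[
f=n^{-1/2-\epsilon/2}\quad\text{or}\quad f=\tfrac14\mathbf 1\{U<-u_1\},\qquad u_1^2=2(1-\rho^2+\epsilon/2)\log n .
\]
For $j\in\A$ the covariances of $X_j$ with the potential outcomes are of order $p^{-1/2}$. So all these laws are in $\mathcal P_n(1,\kappa)$ for large $n$.

Both choices satisfy $\E[e(\X)f^2]=o(1/n)$. This is clear for the first. For the second, $e(\X)\le n^{-6}$ on $\{L<-\tau\}$. On $\{L\ge-\tau,\ U<-u_1\}$, the variable $rL-U\sim\mathcal N(0,1-r^2)$ exceeds $u_1-\tau$, which has probability $o(1/n)$.

The $\chi^2$ divergence between the two laws of one observation is thus $o(1/n)$, and their density ratio is bounded above and below. Hence the laws of the samples have total variation distance $o(1)$. Also, exact answers under one law are allowed answers under the other. The two ATEs differ by $n^{-1/2-\epsilon/2}$ or by $n^{-(1-\rho^2)-\epsilon/2-o(1)}$. The larger of these exceeds $2n^{-\gamma_0-\epsilon}$.
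\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Part 1.} We have $\E[H_\beta^2\mid\hat L]\le C(1+|\hat L|)^{2q}$, and $w$ vanishes outside $(\tau,\log n)$. So $\|w(\hat L)H_\beta\|\le C(\log n)^q\|w\|$. By \eqref{leak} and Lemmas \ref{cond} and \ref{weights}, each screening answer is within $n^{-\gamma+o(1)}<n^{-\kappa}/2$ of $\E[Y^tH_\beta]$. This expectation is zero unless $\beta$ is supported in $\A$. Condition 1 now gives $\hat\A=\A$. The error bound and the sample version follow as in Theorem 2.

\emph{Part 2.} It suffices to treat $\epsilon<\min(\kappa,1/2)-\gamma$. By \eqref{sep} and $p=n^{o(1)}$, the laws $P_\A$ used for Theorem 1 lie in $\mathcal P_n(1,\kappa)\subset\mathcal P_n(q,\kappa)$ for large $n$. So does $P_0$, whose target set is empty. The proof of part 2 of Theorem 1 therefore applies without change.
\end{proof}

\end{document}
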